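# Transduced Learners with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transduced learner receives one word per cycle and uses a finite transducer to update its memory and its conjecture. Jain, Kuek, Martin and Stephan showed that every learnable automatic family has a transduced learner with exponential memory, and another one which is consistent and conservative. For the larger class of transduced families, they obtained only a recursive memory bound and left consistency and conservativeness open. The present work shows that every learnable transduced family of subsets of a regular set $S$ has a transduced learner whose memory is linear in the number of words of $S$ no longer than the longest datum seen. This bound is optimal for every $S$. If non-membership in the family is also recognised by a transducer, as it is for all automatic families, then the learner can be made consistent and conservative within the same bound. Without that assumption, each of the two properties can be unattainable, which answers the open question in the negative. The general learner uses additional indices for finite sets. When these are forbidden, doubly exponential memory is sufficient and sometimes necessary.

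## 1 Introduction

In Gold's model of learning in the limit [8], a learner is shown the members of an unknown language one after the other and has to settle on an index for that language. Angluin [1] described the learnable indexed families in terms of finite tell-tale sets. She also showed that conservativeness, the requirement that a conjecture be kept until the data refute it, is a real restriction. When a learner works in cycles and carries only a string from one cycle to the next, as in the work of Freivalds, Kinber and Smith [7], two resources matter: the device which computes the update and the length of the string.

Jain, Luo and Stephan [10] found that learners with automatic update functions cannot learn all learnable automatic families. Case, Jain, Seah and Stephan [5] restored full learning power by adding work tapes whose length is not restricted. More recently, Flammarion, Pabbaraju, Papazov, Stouras and Svensson [6] studied the space needed to generate and to identify regular languages, measured against a fixed bound on the number of states.

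The closest earlier work is that of Jain, Kuek, Martin and Stephan [9], who let a finite transducer compute the update. Let $n$ be the length of the longest datum seen and $\Sigma$ the alphabet. They proved three general results.

- Every learnable automatic family has a transduced learner with exponential memory. Their proof gives the bound $O(n^2|\Sigma|^n)$ [9, Proposition 14].
- Every learnable transduced family has a transduced learner whose memory is bounded by some recursive function of $n$ [9, Corollary 17].
- Every learnable automatic family has a consistent and conservative transduced learner, which may at times output ? in place of a conjecture [9, Proposition 22]. No memory bound is given for this learner.

They asked whether the third result extends to transduced families [9, Open Problem 25(a)].

The present work strengthens all three results and answers this question. Let $S$ be a regular set containing all languages to be learnt, and let $N(n)$ be one plus the number of words in $S$ of length at most $n$. Call a transduced family *two-sided* if its non-membership relation is transduced as well. Every automatic family is two-sided, but not conversely. The results for learnable families compare as follows.

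| Families | Requirement on the learner | Result of [9] | Present work |
|---|---|---|---|
| Automatic | None | $O(n^2\lvert\Sigma\rvert^n)$ | $O(N(n))$ |
| Automatic | Consistent, conservative | Exists, no bound | $O(N(n))$ |
| Two-sided | Consistent, conservative | Existence open | $O(N(n))$ |
| Transduced | None | Recursive bound | $O(N(n))$ |
| Transduced | Uses only the given indices | Recursive bound | $2^{O(N(n))}$ |
| Transduced | Consistent, conservative | Existence open | Need not exist |

The bound $O(N(n))$ matches the lower bound of [9, Proposition 7], which holds even for non-recursive learners. In the worst case over each domain $S$, therefore, computing the updates by a transducer costs only a constant factor in memory. For two-sided families, the same is true of consistency and conservativeness.

Several known ideas enter the proofs. Spreading a computation over many cycles goes back to Pitt [14] and was applied to transducers in [9]. The data are stored in blocks which are merged repeatedly, in the spirit of Bentley and Saxe [2]. Short indices for finite sets come from the table technique of Lupanov [12] and from the factorisation forests of Simon [15].

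## 2 Plan of the paper

Section 3 fixes the notation. Section 4 shows how a transducer can store a stream of words from $S$ in $O(N(n))$ symbols, although it makes only one pass over its memory per word.

Section 5 deals with finite targets, for which the memory allowance eventually stops growing. It shows that their indices can be found and written down within that allowance.

Section 6 constructs the learners and proves the main result, Theorem 11. Corollary 12 characterises the transduced families with a conservative transduced learner.

Section 7 gives the counterexamples. Proposition 13 answers both parts of Open Problem 25 of [9], Proposition 14 shows that conservativeness alone can fail, and Proposition 15 gives the doubly exponential lower bound.

## 3 Preliminaries

For a set $X$ of words, $X_{\le n}$ denotes its members of length at most $n$. The symbol $\subset$ denotes proper inclusion, and "least" refers to the length-lexicographic order.

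Throughout, $S\subseteq\Sigma^*$ is an infinite regular set and $N(n)=1+|S_{\le n}|$. The pumping lemma gives $n+1=O(N(n))$. Finite domains need no discussion, since a finite-state learner can then remember all data. Constants in $O$-terms may depend on $S$ and on the family to be learnt.

For finite $D\subseteq S$, let $\|D\|$ be the maximum length of a word in $D$, with $\|\emptyset\|=0$. Algorithms store $D$ as a bit vector along the length-lexicographic order of $S$. This takes at most $N(\|D\|)$ bits. Space bounds include the output.

### 3.1 Transducers

A *transducer* is a non-deterministic finite automaton with several one-way tapes. Each transition is assumed to process at most one symbol on one tape. A relation is *transduced* if a transducer recognises it, and a function is transduced if its graph is. The following standard facts are used; see Berstel [3] and [9, Section 4].

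- Images and preimages of regular sets under binary transduced relations are effectively regular.
- Transduced relations are closed under union, under restricting a component to a regular set, and under composing one component with a binary transduced relation.
- Transduced functions may be defined by cases over regular conditions. A transduced function of one argument may be applied to each of the delimited segments of a word.

Write a configuration of a deterministic multi-tape Turing machine as its state followed by its tapes, with the head positions marked. Then one step of the machine is a transduced function, because a transducer can guess the scanned symbols and verify them as it passes.

**Definition 1.** Let $I$ be regular. A family $\mathcal L=\{L_e:e\in I\}$ is *transduced* if $\{(e,x):e\in I,\ x\in L_e\}$ is transduced. It is *two-sided* if $\{(e,x):e\in I,\ x\notin L_e\}$ is transduced as well. It is *automatic* if membership is recognised by a finite automaton reading $e$ and $x$ at the same speed, with the shorter word padded.

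Automatic families are two-sided by complementation. The family of the sets $\{0^i1^j:i\ge0,\ j<|w|,\ w(j)=1\}$, for binary words $w$, is two-sided, since a deterministic two-tape automaton decides membership. It is not automatic [9, Proposition 3].

### 3.2 Learning Theory

A *text* for $L$ is an infinite sequence of words and pause symbols $\#$ in which exactly the members of $L$ occur. A *learner* has an initial memory and hypothesis. In each cycle it maps its memory and the current datum to a new memory and a new hypothesis. A hypothesis is either ? or an index in a *hypothesis space* $\mathcal H=\{H_e:e\in J\}$. The learner *learns* $\mathcal L$ if, on each text for each $L\in\mathcal L$, its hypotheses converge to one index of $L$.

A learner is *transduced* if its update function is, with $\#$ and ? treated as one-letter words. It has *memory* $O(s(n))$ if its memory has length $O(s(n))$ whenever no datum so far is longer than $n$.

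The following constraints are those of [9]. They are imposed on texts for members of $\mathcal L$. A learner is

- *consistent* if each hypothesis other than ? denotes a set containing all data seen;
- *conservative* if it abandons a hypothesis $e\ne{?}$ only when some datum seen lies outside $H_e$;
- *strong-monotonic* if the sets it conjectures form an ascending chain;
- *iterative* if its memory is its current hypothesis.

A *tell-tale* of $L\in\mathcal L$ is a finite $E\subseteq L$ such that no $L'\in\mathcal L$ satisfies $E\subseteq L'\subset L$. Every member of a learnable family has a tell-tale [1], and the constructions below use learnability only through this fact. Say that $\mathcal L$ has *enumerable tell-tales* if there is a recursively enumerable set of pairs $(e,E)$, with $E$ an explicitly listed tell-tale of $L_e$, in which every $e\in I$ occurs.

A learner which learns $L$ has a *locking sequence* for $L$ [4]. This is a finite sequence of data from $L$ after which the learner conjectures an index of $L$ and keeps it on all further data from $L$.

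**Proposition 2.** *Let $\mathcal L$ be a transduced family. Given $d,e\in I$ and a finite $E\subseteq L_e$, one can decide*

(a) *whether $L_d\subset L_e$;*

(b) *whether some finite $L\in\mathcal L$ satisfies $E\subseteq L\subseteq L_e$;*

(c) *whether $E$ is a tell-tale of $L_e$, provided that $\mathcal L$ is two-sided.*

*Furthermore, space $O(|e|+n+1)$ suffices to test whether $L_e$ contains a given word of length at most $n$, and whether it contains any word longer than $n$.*

**Proof.** The set $L_e$ is recognised by a non-deterministic automaton whose states are the pairs of a position in $e$ and a state of the transducer. This gives (a). Simulating the automaton with a bit vector of states gives the space bounds.

The set $X=\{d\in I:E\subseteq L_d\subseteq L_e\}$ is effectively regular, since it is a Boolean combination of $I$ and the preimages of $\Sigma^*\setminus L_e$ and of the singletons in $E$.

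The set $L_d$ is infinite iff some accepting run with index $d$ visits a state on a loop which reads no index symbol and at least one data symbol. This is a regular property of $d$, which gives (b).

Finally, $E$ is a tell-tale of $L_e$ iff $X$ is disjoint from the preimage of $L_e$ under the non-membership relation. This gives (c). □

### 3.3 Sparse and Dense Regular Sets

The growth dichotomy for regular sets, for which see Szilard, Yu, Zhang and Shallit [17], is needed in the following form. Take a deterministic automaton for $S$ in which every state lies on an accepting path.

If some state lies on two different simple loops, then $N(n)\ge2^{\alpha n}$ for some $\alpha>0$ and all large $n$. In this case $S$ is called *dense*.

Otherwise $S$ is called *sparse*. Let $k$ be the largest number of simple loops met by an accepting path. An accepting path is determined by the numbers $i_1,\dots,i_k$ of full turns it makes on the loops it meets, padded with zeros, and by the simple path $j$ which remains when those turns are deleted. Hence $N(n)=\Theta((n+1)^k)$. Treating each of the finitely many $j$ as a symbol, one obtains an injective transduced function
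$$\tau(x)=j\,a_1^{i_1}\cdots a_k^{i_k}\qquad(x\in S)$$
in which all exponents are at most $|x|$.

In both cases, the words of $S_{\le n}$ have $O(N(n))$ distinct prefixes. Indeed, let the automaton have $c$ states. A prefix of length at most $n-c$ arises from some member of $S_{\le n}$ by deleting fewer than $c$ final symbols. Every other prefix arises by appending at most $c$ symbols to such a prefix or to $\varepsilon$.

## 4 An Archive of Optimal Size

A plain list of $S_{\le n}$ is already too long by a factor of order $n$. In addition, new data keep arriving while old data are being compressed. The next result overcomes both difficulties by running many merges at once. The symbol $\diamond$ is a separator.

**Proposition 3.** *There is a transduced function $\Phi$ of one argument with the following property. Let $x_1,x_2,\ldots\in S\cup\{\#\}$, let $A_0=\varepsilon$, and let $A_t=\Phi(A_{t-1}\diamond x_t)$. If no word among $x_1,\dots,x_t$ is longer than $n$, then $|A_t|=O(N(n))$, and the set of these words can be computed from $A_t$ in space $O(N(n))$.*

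**Proof.** *Codes.* Each $x\in S$ receives a binary code $\pi(x)$, where $\pi$ is injective and $2^{|\pi(x)|}=O(N(|x|))$.

If $S$ is dense, $\pi(x)$ is the binary numeral for the position of $x$ in $S$. A Turing machine computes it in polynomial time by counting paths in the automaton for $S$.

If $S$ is sparse, start from $\tau(x)$ and replace $j$ by a bit string of fixed length. In each further step, append the parities of the $k$ exponents to the bit string and halve all exponents, rounding down. When all exponents are zero, the bit string is $\pi(x)$. Its length is at most $k\log_2(|x|+1)+O(1)$.

In both cases a step of the computation is a transduced function. If one step is made per cycle and at most one computation starts per cycle, then the following holds.

(1) *Each coding lasts $O(N(n)^{1/3})$ cycles, and the codings in progress occupy $O(N(n))$ symbols together.*

For dense $S$, both quantities are polynomial in $n$. For sparse $S$, a coding lasts $O(\log(n+2))$ cycles and occupies $O(n2^{-i}+\log(n+2))$ symbols in its $i$-th step.

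*Trees.* A finite set of codes is represented by the preorder listing of its prefix tree, which always includes the root. Each node is one symbol, recording which children it has and whether it is in the set.

A multi-tape machine merges two such listings in time linear in the size of the result. It keeps a stack which records, for each pending node, whether it occurs in the first tree, the second or both. It pops an entry, reads the next symbol from each tree concerned, writes the combined symbol and pushes the entries for the children.

If all codes have length at most $\ell$, then the tree of at most $w\ge1$ codes has at most
$$\sum_{i\le\ell}\min(w,2^i)\le\min\bigl(2^{\ell+1},\,5\cdot2^{\ell/3}w^{2/3}\bigr)$$
nodes. The second bound follows from $\min(w,2^i)\le w^{2/3}2^{i/3}$.

*Blocks.* The word $A_t$ is a sequence of blocks, each marked as *coding*, *merging* or *idle*. The blocks represent the data of consecutive intervals which partition $[1,t]$. The *weight* of a block is the number of cycles in its interval. The function $\Phi$ acts as follows.

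1. It turns the new datum into a coding block, whose result will be the tree of $\{\pi(x_t)\}$, or the tree of $\emptyset$ for a pause.
2. It advances every coding or merging block by one step. A block which has finished becomes idle and retains only its result.
3. In each maximal run of idle blocks, it joins the first with the second, the third with the fourth, and so on. Each pair becomes a merging block with the two trees on its input tapes.

Each of these operations is transduced. After the third, no two idle blocks are adjacent.

Fix $t$ and $n$, and assume without loss of generality that only pauses follow $x_t$. By (1) and the bound on trees, there is a power of two $P=O(N(n))$ such that the function
$$f(w)=\min(P,\,P^{1/3}w^{2/3})$$
has two properties. A block of weight at most $w$ finishes within $f(w)$ cycles of its creation. If it is merging or idle, its length is at most $f(w)$.

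(2) *Let $X\subseteq[1,s]$ be an interval with at most $W$ elements which meets $r\ge12$ blocks of $A_s$. After $\lfloor f(8W/r)\rfloor$ further cycles, it meets at most $7r/8$ blocks.*

The $r-2$ inner blocks lie inside $X$, so at most $r/8$ of them have weight above $8W/r$. Group the inner blocks into at least $(r-3)/2$ disjoint adjacent pairs. In at least $(r-3)/2-r/8\ge r/4$ of these pairs, both weights are at most $8W/r$.

Both blocks of such a pair finish within the stated time. They cannot remain idle next to each other, so one of them is joined to a neighbour. That neighbour also meets $X$, so the join lowers the number of blocks meeting $X$ by one. A join is counted for at most two pairs, and the number of blocks meeting $X$ never increases. This proves (2).

(3) *An interval $X\subseteq[1,s]$ with at most $W\le P$ elements meets $O(\sqrt{P/W})$ blocks of $A_{s+W}$.*

Let $\rho$ be that number, and assume $\rho\ge12$. Starting at cycle $s$, apply (2) repeatedly until cycle $s+W$ is reached or passed. The numbers $r_0,\dots,r_m$ of blocks at the starts of these applications satisfy $r_i\ge(8/7)^{m-i}\rho$. Therefore
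$$W\le\sum_{i\le m}P^{1/3}(8W/r_i)^{2/3}=O\bigl(P^{1/3}(W/\rho)^{2/3}\bigr),$$
which gives (3).

*Total length.* Let $R(s)$ be the number of blocks of $A_s$ meeting $[1,s-P]$. For $s\le P$ it is zero. For larger $s$, apply (2) to $[1,s-2P]$, using $f\le P$, and apply (3) to the remaining at most $P$ cycles. This gives
$$R(s)\le\max\bigl(12,\tfrac78R(s-P)\bigr)+O(1).$$
Hence $R(s)=O(1)$. The merging and idle blocks of $A_t$ whose intervals begin in $[1,t-P]$ or at $t$ thus have total length $O(P)$.

Every other block begins in $(t-2W,t-W]$ for some $W\in\{1,2,4,\dots,P/2\}$. For fixed $W$, there are $\rho=O(\sqrt{P/W})$ such blocks by (3), and their total weight is at most $2W$. By concavity, those which are merging or idle have total length at most
$$P^{1/3}\rho^{1/3}(2W)^{2/3}=O(\sqrt{PW}).$$
The sum over $W$ is $O(P)$. Together with (1), this gives $|A_t|=O(N(n))$.

To recover the data, complete the computation of each block in turn, traverse its tree, and invert $\pi$ on each code by trying the members of $S$ in order. This takes space $O(N(n))$. □

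## 5 Short Indices for Finite Sets

On a text for an infinite language, every fixed computation eventually fits into the memory allowance. For a finite target this is not so, and the following notion records what is needed.

**Definition 4.** Let $\mathcal L$ and $\mathcal H$ be transduced families of subsets of $S$ such that $I\subseteq J$ and $H_e=L_e$ for $e\in I$. Let $s\ge N$ be nondecreasing. A *naming of cost $s$ in $\mathcal H$* is a function $\nu$ on the finite sets $D\subseteq S$, computable in space $O(s(\|D\|))$, such that $\nu(D)$ is either ? or an $\mathcal H$-index of $D$, and $\nu(D)\ne{?}$ whenever $D\in\mathcal L$.

**Proposition 5.** *There is a transduced family $\mathcal F$ of finite subsets of $S$ in which an index of any finite $D\subseteq S$ can be computed in space $O(N(\|D\|))$. If $S$ is sparse, then $\mathcal F$ is two-sided.*

**Proof.** Let $n=\|D\|$.

Suppose first that $S$ is dense, and let $q=|\Sigma|$. An index is a sequence $X_1,Y_1,\dots,X_r,Y_r$ of explicitly listed finite sets, and denotes $S\cap\bigcup_iX_iY_i$. This family is transduced, since a transducer can guess $i$ and match its datum against a word of $X_i$ followed by a word of $Y_i$.

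Choose a rational $\delta>0$ with $q(q+1)\delta\le\alpha/2$, and put $b=\lfloor\delta n\rfloor+1$. The prefix tree of $D$ has $O(N(n))$ nodes. Process it from the leaves upwards, and cut off the remaining subtree at a node whenever that subtree has at least $b$ nodes. Whatever is left at the end forms a last piece. There are $O(N(n)/b+1)$ pieces, each with at most $qb$ nodes.

The *shape* of a piece is its preorder listing, with $q+1$ bits per node for its children in the piece and its membership in $D$. There are at most $2^{(q+1)(qb+1)}=O(2^{\alpha n/2})$ shapes. A shape determines a set $Y$, listed in $O(b^2)$ symbols, such that a piece of this shape with root $p$ contributes exactly $pY$ to $D$.

For each shape, list the set $X$ of roots of the pieces of that shape, followed by $Y$. This is an index of $D$ of length
$$O\bigl((n+1)(N(n)/b+1)+2^{\alpha n/2}b^2\bigr)=O(N(n)).$$
To compute it, one stores the preorder listing of the tree with the cuts marked. The remaining work needs space polynomial in $n$.

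Now suppose that $S$ is sparse. The construction is a variant of the memory format in [9, Proposition 8]. An index lists one word $z_j\in\{a_1,\dots,a_k,\bullet\}^*$ for each simple path $j$. Words outside $S$ are rejected. If $\tau(x)=jw$, then membership of $x$ is tested by starting at the left end of $z_j$. For each successive letter $a_r$ of $w$, move past the next letter from $\{a_1,\dots,a_r\}$, rejecting if there is none or if it is not $a_r$. At the end, accept iff the next symbol is $\bullet$. This test is deterministic and $\tau$ is transduced, so the family is two-sided.

Given $D$, let $z_j$ be the preorder listing of the prefix tree of $\{w:jw\in\tau(D)\}$, with children visited in the order $a_k,\dots,a_1$. A node is listed by its last letter, or by nothing for the root, followed by $\bullet$ if it belongs to the set. The tree has at most $(n+1)^k$ nodes, so the listing can be computed in space $O(N(n))$.

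To verify the test, suppose that it has reached the node $v$ and that the next letter is $a_r$. All letters of $v$ have subscript at most $r$. The subtrees at the children $va_{r'}$ with $r'>r$ come first, and the test skips them because all their letters have subscript above $r$. If $va_r$ is a node, it is listed next. Otherwise the next node, if any, is a child of $v$ with smaller subscript, or a later sibling of $v$ or of an ancestor of $v$. Its letter has subscript below $r$, and the test correctly rejects. □

For dense $S$, consistent learners will use the indices of the family itself. The next result shows that these are short. The step of embedding two indices into a common longer one is modelled on the algebraic treatment of polynomial closure by Pin and Weil [13].

**Proposition 6.** *For every two-sided family there is a constant $c$ such that each member contained in $(\Sigma^*)_{\le n}$ has an index of length at most $(4n+2)^c$.*

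**Proof.** Let $\mathbf T_+$ and $\mathbf T_-$ recognise membership and non-membership. For a nonempty word $u$ over the index alphabet, let $\varphi(u)$ record

- the action of $u$ on a deterministic automaton for $I$;
- for each of $\mathbf T_+$ and $\mathbf T_-$, the pairs of states joined by a path reading $(u,\varepsilon)$;
- the pairs of states of $\mathbf T_+$ joined by a path reading $(u,y)$ for some $y$.

Then $\varphi$ is a morphism into a finite semigroup.

Let $e$ be a shortest index of a member contained in $(\Sigma^*)_{\le n}$, and put $r=2n+1$. Suppose that
$$e=\beta\,UzV\gamma,\qquad U=u_1\cdots u_r,\qquad V=v_1\cdots v_r,$$
where all $u_i$, all $v_i$ and $z$ are nonempty and have the same idempotent image. The words $e'=\beta UV\gamma$ and $e''=\beta UzVUV\gamma$ then belong to $I$.

Let $|x|\le2n$. Take an accepting run of $\mathbf T_+$ or $\mathbf T_-$ on $(e,x)$ and cut it according to the factorisation of $e$. The part reading some $v_i$ reads no symbol of $x$. Replace that part by a path with the same ends which reads $(v_i\cdots v_rUv_1\cdots v_i,\varepsilon)$. The result is an accepting run of the same transducer on $(e'',x)$.

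Likewise, an accepting run on $(e',x)$ has a part reading $(u_i,\varepsilon)$ for some $i$. Replacing it by a path reading $(u_i\cdots u_rzVu_1\cdots u_i,\varepsilon)$ gives an accepting run on $(e'',x)$. Exactly one of the two transducers accepts $(e'',x)$. Hence $L_e$ and $L_{e'}$ agree on all words of length at most $2n$.

Now let $x\in L_{e'}$ be arbitrary. Cut an accepting run between $U$ and $V$, which splits $x$ as $x_1x_2$. Since $\varphi(V\gamma)=\varphi(zV\gamma)$, the word $x_1$ is a prefix of a member of $L_e$. Since $\varphi(\beta U)=\varphi(\beta Uz)$, the word $x_2$ is a suffix of a member of $L_e$. Thus $|x|\le2n$. It follows that $L_{e'}=L_e$, contrary to the choice of $e$. So $e$ has no such factorisation.

Simon's theorem [15] states that for every morphism into a finite semigroup there is a constant $c$ such that each nonempty word has a factorisation tree of height at most $c$. In such a tree the leaves are letters, each inner node is the concatenation of its children, and the children of a node with three or more children all have the same idempotent image. In a tree for $e$, no node can have more than $2r$ children. Therefore $|e|\le(2r)^c$. □

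**Corollary 7.** *A transduced family $\mathcal L$ of subsets of $S$ has*

(a) *a naming of cost $N$ in $\mathcal L\cup\mathcal F$, where the index sets are taken to be disjoint;*

(b) *a naming of cost $N$ in $\mathcal L$, if $\mathcal L$ is automatic, or if $\mathcal L$ is two-sided and $S$ is dense;*

(c) *a naming of cost $2^{O(N)}$ in $\mathcal L$.*

**Proof.** Part (a) follows from Proposition 5. For the other parts, let $n=\|D\|$. By Proposition 2, one can test $L_e=D$ in space $O(|e|+N(n))$. It therefore suffices to bound the length of a shortest index of $D$ and to try all indices up to that bound.

For automatic families, the bound is $n+O(1)$ by a result of Jain, Ong, Pu and Stephan [11]. For two-sided families it is polynomial by Proposition 6, and so it is $O(N(n))$ when $S$ is dense. This gives (b).

For (c), let $B$ be the deterministic automaton for $D$ whose states are the nodes of the prefix tree of $D$ and a sink. While reading an index, one can maintain the set of pairs $(p,b)$ such that, for some $y$, the transducer reaches $p$ on $y$ and the part of the index read, while $B$ reaches $b$ on $y$. An index $e\in I$ denotes $D$ iff the states $b$ finally paired with accepting states are exactly the members of $D$. So the indices of $D$ are recognised by an automaton with $2^{O(N(n))}$ states, which bounds the length of a shortest one. □

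## 6 Consistent and Conservative Learning with Optimal Memory

The conjectures are first chosen without regard to transducers. As in [1] and [9, Proposition 15], the idea is to prefer minimal languages consistent with the data.

**Proposition 8.** *Let $\mathcal L$ be a learnable transduced family with a naming $\nu$ of cost $s$ in $\mathcal H$. There is a function $G$ on the finite sets $D\subseteq S$, computable in space $O(s(\|D\|))$, such that:*

(a) *if $D_0\subseteq D_1\subseteq\cdots$ has union $L\in\mathcal L$, then $G(D_i)$ converges to an $\mathcal H$-index of $L$;*

(b) *either $G(D)=\nu(D)$, or $G(D)$ is an index with $|G(D)|^2\le\|D\|$.*

*If $\mathcal L$ has enumerable tell-tales, one can also ensure that:*

(c) *if $G(D)\ne{?}$, then no $L\in\mathcal L$ satisfies $D\subseteq L\subset H_{G(D)}$.*

**Proof.** A *certificate* is a pair $(e,E)$ such that $E\subseteq L_e$ is finite and no finite $L\in\mathcal L$ satisfies $E\subseteq L\subseteq L_e$. If (c) is wanted, admit only those certificates which also occur in the given enumeration of tell-tales. In either case, every index of an infinite member has a certificate. By Proposition 2, a fixed Turing machine enumerates all certificates and all true statements of the form $L_d\subset L_e$.

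On input $D$, run this machine for $\lfloor\sqrt{\|D\|}\rfloor$ steps. Call $e$ a *candidate* if a certificate $(e,E)$ with $E\subseteq D\subseteq L_e$ has appeared. If there is no candidate, put $G(D)=\nu(D)$. Otherwise let $G(D)$ be the least candidate $e$ for which no statement $L_d\subset L_e$ with $d$ a candidate has appeared. Such an $e$ exists because proper inclusion has no cycles. Property (b) is immediate, and the space bound follows from Proposition 2.

For (a), suppose first that $L$ is finite. Then $D_i=L$ for large $i$. By the definition of a certificate there is no candidate, and $G(D_i)=\nu(L)$.

Suppose next that $L$ is infinite, and let $e$ be its least index in $I$. Since $\|D_i\|\to\infty$, the index $e$ is a candidate for all large $i$. Once $D_i$ contains a tell-tale of $L$, no candidate denotes a proper subset of $L$. For each of the finitely many smaller indices $d$, either $L\not\subseteq L_d$ and $d$ is eventually not a candidate, or the statement $L_e\subset L_d$ eventually appears. Thus $G(D_i)$ converges to $e$.

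For (c), either $H_{G(D)}=D$ or $D$ contains a tell-tale of $H_{G(D)}$. □

A consistent learner must compare each datum $x$ with its conjecture $e$ at once. It must also store $x$ and keep $e$ for the next cycle. Copying both words during the comparison would interleave them. The following device avoids this by supplying a disposable copy of $e$ in every cycle.

**Description 9.** Let $e_i$ be the prefix of $e$ of length $i$, and let $r=|e|$. The *staircase* of $e$ is the word
$$\operatorname{st}(e)=e_r\,;\,e_{r-1}\,;\,\cdots\,;\,e_0\,;$$
of length $O(r^2+1)$. Let $\Psi$ copy the first segment of its input, append to each later segment the last letter of the preceding input segment, and add an empty segment at the end. Only one letter has to be remembered, so $\Psi$ is transduced. It satisfies
$$\Psi(\operatorname{st}(e))=e\,;\operatorname{st}(e).$$
For example, `011;01;0;;` becomes `011;011;01;0;;`.

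**Proposition 10.** *Let $\mathcal L$ be a learnable transduced family with a naming of cost $s$ in $\mathcal H$. Then $\mathcal L$ has a transduced learner with hypothesis space $\mathcal H$ and memory $O(s(n))$. The learner can be chosen conservative if $\mathcal L$ has enumerable tell-tales. It can be chosen consistent and conservative if $\mathcal H$ is two-sided.*

**Proof.** The memory contains the configuration of a multi-tape Turing machine, called the *controller*, together with the current hypothesis $h$ and an archive $A$. Initially $h={?}$ and $A$ is empty. In each cycle, the learner replaces $A$ by $\Phi(A\diamond x)$ for the datum $x$, performs one controller step and outputs $h$.

A controller tape is placed next to each of these fields. Moving a whole word between a field and its tape then only requires erasing the old contents and shifting delimiters. Such a move is transduced and counts as one controller step.

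The controller maintains a finite set $D$, initially empty. To *collect*, it moves $A$ onto its tape and leaves an empty archive behind. During the following cycles it adds the contents of the old archive to $D$, using Proposition 3, while new data enter the new archive. No datum is lost.

For the first assertion, the controller repeatedly collects, computes $G(D)$ and moves the result into $h$. The successive sets $D$ increase to the target, so Proposition 8(a) gives convergence. Propositions 3 and 8 give the memory bound.

For the second assertion, choose $G$ with property (c), and replace $h$ by $G(D)$ only if $h={?}$ or $D\not\subseteq H_h$. This learner is conservative. If there were infinitely many replacements, one of them would install a correct index, which would never be replaced. So there are finitely many, and the final $h$ is an index whose language contains the target. By (c), that language equals the target.

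Now let $\mathcal H$ be two-sided. Then $\mathcal L$ is two-sided too. It has enumerable tell-tales by Proposition 2(c), so $G$ can again be chosen with property (c). Add a field $Z$, the *monitor*, directly after $A$. The tape serving $A$ lies before $A$, and the tape serving $Z$ lies after $Z$. The monitor is empty, or holds a plain index $e$, or holds a staircase $\operatorname{st}(e)$, with a tag indicating which. The controller runs the following loop.

1. Collect and compute $e=G(D)$. If $e={?}$, repeat this step.
2. If $e=\nu(D)$, install the plain index $e$ in $Z$. Otherwise install $\operatorname{st}(e)$.
3. Collect again. If $D\not\subseteq H_e$, erase $Z$ and go to Step 1.
4. In a single controller step, set $h=e$ provided that $Z$ is still present. Wait until $Z$ is empty, and go to Step 1.

Each cycle of the learner now has three stages.

(i) If $Z$ is a staircase, apply $\Psi$ to it. This places a spare copy of $e$ directly after $A$.

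(ii) If $Z$ is empty or $x=\#$, append $\diamond x$ to $A$ and delete the spare copy, if there is one. Otherwise guess at the outset whether $x\in H_e$. On reaching the copy of $e$ which follows $A$, verify the guess by running the membership or non-membership transducer on $(e,x)$. The output is as follows.

- If $x\in H_e$ and $Z$ is a staircase, append $\diamond x$ to $A$ and consume the spare copy.
- If $x\in H_e$ and $Z$ is plain, append $\diamond\#$ to $A$ and copy $e$.
- If $x\notin H_e$, append $\diamond x$ to $A$, erase $Z$ and replace $h$ by ?.

(iii) Apply $\Phi$ to the archive field, perform one controller step and output $h$.

During the verification only one of $e$ and $x$ is copied, so stage (ii) is transduced. Exactly one guess can be verified, and the output is the same on all runs verifying it. Stages (i) and (iii) have a single input. Hence the whole update is a transduced function.

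No datum is lost here either, because a plain monitor suppresses only members of $H_e$, which are already in $D$. A plain monitor has length $O(s(n))$, and a staircase has length $O(n+1)$ by Proposition 8(b). So the memory bound still holds.

Whenever $h=e\ne{?}$, the data received up to the installation of the monitor have been checked in Step 3, and all later data have passed the monitor. Thus the learner is consistent. It abandons $e$ only on a datum outside $H_e$, so it is conservative.

Consider a text for $L\in\mathcal L$. If the controller entered Step 1 infinitely often, the sets $D$ would increase to $L$, and it would eventually compute an index of $L$. It would then wait in Step 4 forever, a contradiction. So the controller does eventually wait in Step 4 forever, with some hypothesis $e$. Consistency gives $L\subseteq H_e$, and Proposition 8(c) gives $L=H_e$.

All three learners can be made total and single-valued on arbitrary inputs, including memories which never occur. The layout of the fields, membership of the tested indices in $J$, and the condition $x\in S\cup\{\#\}$ are regular properties. If one of them fails, the learner enters a fixed memory and outputs ? from then on. □

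**Theorem 11.** *Let $S$ be an infinite regular set, let $N(n)=1+|S_{\le n}|$, and let $\mathcal L$ be a learnable transduced family of subsets of $S$.*

(a) *$\mathcal L$ has a transduced learner with memory $O(N(n))$. Its hypothesis space is a transduced family consisting of $\mathcal L$ and, possibly, additional indices for finite sets.*

(b) *If $\mathcal L$ is two-sided, this learner can be chosen consistent and conservative.*

(c) *If $\mathcal L$ is automatic, or if $\mathcal L$ is two-sided and $S$ is dense, the learner in (b) needs no additional indices.*

(d) *In every case, $\mathcal L$ has a transduced learner with memory $2^{O(N(n))}$ which needs no additional indices.*

*For every $S$, the bound in (a)–(c) is optimal up to a constant factor.*

**Proof.** Parts (a), (c) and (d) follow from Proposition 10 and Corollary 7(a), (b) and (c), respectively. For dense $S$, part (b) follows from (c). For sparse $S$, the family $\mathcal L\cup\mathcal F$ is two-sided by Proposition 5, so Proposition 10 applies to the naming of Corollary 7(a).

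Optimality is the lower bound of [9, Proposition 7]. It states that every learner for the class of all sets $S_{\le m}$ and $S_{\le m}\setminus\{z\}$, with $m\ge0$ and $z\in S$, needs memory $\Omega(|S_{\le n}|)$ in the worst case. This class is automatic, and it is learnable because its members are finite. □

**Corollary 12.** *For a transduced family $\mathcal L$ of subsets of $S$, the following are equivalent, where hypothesis spaces range over transduced families:*

(a) *$\mathcal L$ has a conservative recursive learner;*

(b) *$\mathcal L$ has enumerable tell-tales;*

(c) *$\mathcal L$ has a conservative transduced learner with memory $O(N(n))$.*

**Proof.** Assume (a). Enumerate the pairs $(e,E)$ such that $E\subseteq L_e$ and the learner conjectures $L_e$ after some finite sequence with content $E$. This is effective, because equality of regular sets is decidable, and every $e$ occurs. If a member $L$ satisfied $E\subseteq L\subset L_e$, that sequence would extend to a text for $L$ on which the conjecture is never abandoned. Hence $E$ is a tell-tale, and (b) holds.

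Proposition 10 and Corollary 7(a) show that (b) implies (c). Transduced learners are recursive, so (c) implies (a). □

## 7 Limitations for General Transduced Families

The first example builds on the subword family proposed in [9, Open Problem 25]. It shows that part (b) of Theorem 11 fails for general transduced families.

**Proposition 13.** *Let $\Sigma=\{0,1\}$, and let $\mathcal K$ be the transduced family in which the index $w_1;\dots;w_r$, with $r\ge1$, denotes $\bigcup_i\Sigma^*w_i\Sigma^*$.*

(a) *$\mathcal K$ has a recursive learner which is consistent, conservative, strong-monotonic and iterative.*

(b) *$\mathcal K$ has no consistent transduced learner, and neither does its subfamily with $r=1$.*

(c) *$\mathcal K$ has no iterative transduced learner.*

*Parts (b) and (c) hold for every hypothesis space.*

**Proof.** (a) The learner starts with ? and adds a datum to its list whenever the current conjecture does not contain it. The conjecture is correct and final once all $w_i$ of the target have appeared.

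For (b) and (c), let $\mathbf M$ be a transduced learner with fewer than $k$ states which learns $K=\Sigma^*0^k\Sigma^*$. Let $\sigma$ be a locking sequence for $K$, and let $m$ and $h$ be the memory and hypothesis after $\sigma$. Put
$$y=(0^{k-1}1)^{|m|+|h|+1}.$$
Then $y\notin K$. It will be shown that $\mathbf M$ nevertheless outputs $h$ on $(m,y)$.

Suppose that it outputs $h'\ne h$, and take an accepting run. At most $|m|+|h|$ transitions read a symbol of $m$ or write one of the first $|h|$ symbols of $h'$. So some factor $0^{k-1}1$ of $y$ is read without such a transition. A state repeats while its zeros are read. Repeating the loop gives an accepting run on $(m,x)$ for some $x\in K$. The hypothesis of this run equals $h'$ if $|h'|\le|h|$, and is longer than $h$ otherwise. Either case contradicts the choice of $\sigma$.

(b) The sequence $\sigma$ followed by $y$ extends to a text for $\Sigma^*$, which belongs to the subfamily. After this sequence, $\mathbf M$ conjectures $K$, which omits $y$.

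(c) If $\mathbf M$ is iterative, then $y$ leaves its memory unchanged. The set $K'=K\cup\Sigma^*y\Sigma^*$ is in $\mathcal K$. So is $K'\setminus\{y\}$, with index $0^k;0y;1y;y0;y1$. Let $T$ be a text for $K'\setminus\{y\}$. Then $\sigma T$ and $\sigma yT$ are texts for two different members of $\mathcal K$, and $\mathbf M$ has the same limiting behaviour on both. □

Thus both general questions in [9, Open Problem 25] have negative answers. A learnable transduced family need not have a consistent and conservative transduced learner, and a strong-monotonically learnable one need not have an iterative transduced learner. The particular family named there, the subfamily with $r=1$, does have an iterative transduced learner: it keeps the first datum of minimal length.

Conservativeness can fail for a different reason. The next proof adapts the halting-problem argument of Angluin [1], using a disjunction of inequalities as in [9, Remark 6].

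**Proposition 14.** *Some learnable transduced family has no conservative recursive learner with a transduced hypothesis space.*

**Proof.** Fix a deterministic Turing machine for which halting on the inputs $0^k$ is undecidable and whose initial state is not halting. An index is a word $e=c_0;c_1;\dots;c_t;$ in which $c_0$ is the initial configuration on some input $0^k$, the configuration $c_t$ is halting, and the others are non-halting. These words form a regular set. Define the transduced functions
$$g_1(e)=c_1;\dots;c_t;\qquad\text{and}\qquad g_2(e)=\operatorname{next}(c_0);\dots;\operatorname{next}(c_{t-1});$$
where $\operatorname{next}$ gives the successor configuration. They agree iff $e$ is the halting computation on $0^k$.

Let $\Delta$ be the index alphabet, let $b\notin\Delta$, and put
$$L_e=\{b^{k+1}\}\cup\{x\in\Delta^*:x\ne g_1(e)\text{ or }x\ne g_2(e)\}.$$
Inequality is a transduced relation, so this family is transduced. Its members are the sets $P_k=\{b^{k+1}\}\cup\Delta^*$ for all $k$ and, when the machine halts on $0^k$, the set $P_k\setminus\{w_k\}$. Here $w_k$ is the halting computation without its first configuration.

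The family is learnable. After seeing $b^{k+1}$, a learner simulates the machine on $0^k$, one step per cycle. It conjectures $P_k\setminus\{w_k\}$ if $w_k$ has been computed but not observed, and $P_k$ otherwise.

By Corollary 12, a conservative learner would allow one to compute a tell-tale of $P_k$ from $k$. If the machine halts on $0^k$, this tell-tale must contain $w_k$. Inspecting its finitely many members would therefore decide halting. □

Finally, the additional indices in Theorem 11(a) cannot be dispensed with. The proof uses counters with addressed bits, in the manner of Stockmeyer [16].

**Proposition 15.** *There is a learnable transduced family for which every transduced learner using only the given indices needs memory $2^{2^{\Omega(n)}}$.*

**Proof.** An *entry* is a nonempty binary word, its *address*, followed by one of four additional symbols which encodes an upper and a lower bit. A *row* is a nonempty sequence of entries followed by a separator. Read with the least significant bit first, the upper and lower bits of a row spell numbers $B$ and $B'$.

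An index is a nonempty sequence of rows such that $B'=B+1$ in each row, the upper bits of the first row are all 0, and the lower bits of the last row are all 1. These conditions are regular. With four new letters $\mathtt F,\mathtt E,\mathtt H,\mathtt V$, let $L_e$ consist of

- $\mathtt Fa$ for the first address $a$ of any row;
- $\mathtt Ea$ for the last address $a$ of any row;
- $\mathtt Ha;a'$ for consecutive addresses $a,a'$ in any row;
- $\mathtt Vuu'$ for any entry $u$ of a row and any entry $u'$ of the next row.

This family is transduced. All its members are finite, so it is learnable.

For $m\ge1$, let $e_m$ be the index in which every row has the $m$-digit addresses $0,\dots,2^m-1$ in order, and the rows have $B=0,1,\dots,2^{2^m}-2$. The words of $L_{e_m}$ have length at most $2m+3$.

Suppose that $L_e=L_{e_m}$. The words beginning with $\mathtt F$, $\mathtt H$ and $\mathtt E$ force every row of $e$ to have the same sequence of addresses as in $e_m$. The words beginning with $\mathtt V$ whose two addresses agree force the lower bits of each row to be the upper bits of the next. Hence $e$ has $2^{2^m}-1$ rows.

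On a text for $L_{e_m}$ which ends in pauses, the learner eventually outputs such an $e$ from some memory $\mu$ and the datum $\#$. A shortest accepting run on $(\mu,\#)$ contains no loop which reads no input, so it has length $O(|\mu|+1)$. By single-valuedness, this run outputs $e$. Therefore $|\mu|+1=\Omega(2^{2^m})$. □

## 8 Conclusion and Open Problems

Over every infinite regular domain $S$, the worst-case memory needed to learn transduced families is $\Theta(N(n))$, and transduced learners attain it. For two-sided families, and so for all automatic ones, they attain it while being consistent and conservative. For general transduced families, conservativeness is possible exactly when tell-tales can be enumerated, and consistency can fail even when a recursive learner achieves it.

As in [9], the consistent learners constructed here output ? while they revise a conjecture. The following questions are not settled by the present work.

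**Open Problem 16.**

(a) *Which transduced families have a consistent transduced learner?*

(b) *For sparse $S$, can the additional indices in Theorem 11(b) always be avoided within memory $O(N(n))$?*

(c) *Which automatic families have a consistent and conservative transduced learner which never outputs the symbol ?, when any transduced hypothesis space is allowed?*

## References

1. Dana Angluin. Inductive inference of formal languages from positive data. *Information and Control*, 45:117–135, 1980.
2. Jon L. Bentley and James B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1:301–358, 1980.
3. Jean Berstel. *Transductions and Context-Free Languages*. Teubner, 1979.
4. Lenore Blum and Manuel Blum. Toward a mathematical theory of inductive inference. *Information and Control*, 28:125–155, 1975.
5. John Case, Sanjay Jain, Samuel Seah and Frank Stephan. Automatic functions, linear time and learning. *Logical Methods in Computer Science*, 9(3), 2013.
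6. Nicolas Flammarion, Chirag Pabbaraju, Hristo Papazov, Miltiadis Stouras and Ola Svensson. Space-efficient language generation in the limit. arXiv:2606.25777, 2026.
7. Rūsiņš Freivalds, Efim Kinber and Carl H. Smith. On the impact of forgetting on learning machines. *Journal of the ACM*, 42:1146–1168, 1995.
8. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
9. Sanjay Jain, Shao Ning Kuek, Eric Martin and Frank Stephan. Learners based on transducers. Full version of a paper presented at LATA 2018. Statement numbers refer to the full version.
10. Sanjay Jain, Qinglong Luo and Frank Stephan. Learnability of automatic classes. *Journal of Computer and System Sciences*, 78:1910–1927, 2012.
11. Sanjay Jain, Yuh Shin Ong, Shi Pu and Frank Stephan. On automatic families. *Proceedings of the Eleventh Asian Logic Conference*, pages 94–113. World Scientific, 2012.
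12. Oleg B. Lupanov. A method of circuit synthesis. *Izvestiya VUZ, Radiofizika*, 1:120–140, 1958. In Russian.
13. Jean-Éric Pin and Pascal Weil. Polynomial closure and unambiguous product. *Theory of Computing Systems*, 30:383–422, 1997.
14. Leonard Pitt. Inductive inference, DFAs, and computational complexity. *Analogical and Inductive Inference*, AII 1989. Springer LNAI 397:18–44, 1989.
15. Imre Simon. Factorization forests of finite height. *Theoretical Computer Science*, 72:65–94, 1990.
16. Larry J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. Ph.D. thesis, Massachusetts Institute of Technology, 1974.
17. Andrew Szilard, Sheng Yu, Kaizhong Zhang and Jeffrey Shallit. Characterizing regular languages with polynomial densities. *Mathematical Foundations of Computer Science*, MFCS 1992. Springer LNCS 629:494–503, 1992.
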